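# ON THE EXCHANGE RATE BETWEEN FREQUENCY, RANDOMNESS, AND NONCONSTRUCTIVITY IN LEARNING MINIMAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A finite learner of minimal programs may be allowed to err on some of several functions presented together, to flip coins, or to read a help-word. We determine how much of the last two resources replaces the first. In any numbering, a frequency learner with at most $t\ge1$ errors can be replaced, on the functions having an index at most $N$, by a learner with success probability $1/L$ and $O(t\log^2N/\log(L+1))$ help bits, where $1\le L\le N$. For every recursive $L=L(N)\le\sqrt N$, some class of constant functions in a suitable Gödel numbering needs this many bits for infinitely many $N$, up to an absolute constant factor. For one error and any fixed positive probability, $o(\log^2N)$ bits are insufficient in every Kolmogorov numbering. The lower bounds rest on a multipartite form of the Alon–Saks–Seymour problem. For $N\ge(2K)^{576}$, we show that $2^{\Theta(\log^2N/\log K)}$ colors are needed in the worst case to avoid monochromatic $K$-cliques in each of $N$ edge-disjoint complete $K$-partite graphs.

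*Keywords:* inductive inference; frequency computations; probabilistic learning; advice; partial concept classes; Alon–Saks–Seymour problem

## 1. Introduction

The notion of a deterministic algorithm has been relaxed in several ways. Rose [1] let an algorithm answer $n$ questions simultaneously and demanded only $m$ correct answers. A probabilistic algorithm has to be correct only with a prescribed probability. An algorithm in the sense of Karp and Lipton [2] receives advice that need not be computable, and Freivalds [3] proposed the length of this advice as a measure of nonconstructivity. These ideas were transferred to Gold's [4] finite learning by Kinber *et al.* [5], by Freivalds [6], and by Freivalds and Zeugmann [7], respectively.

Kucevalovs, Krasts, Freivalds, and Zeugmann [8] compared the three technologies for the task of learning minimal programs. For example, their Theorem 6 gives a class that is learnable with frequency $(n-1,n)$ for every $n$, but not with a probability above $1/2$. They concluded that the technologies strengthen deterministic learning in different directions.

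A separation does not tell how far apart two technologies are. We ask what it costs to give up frequency when *both* other technologies are available. Suppose that a class is learnable with frequency $(m,n)$, where $1\le m<n$. A probabilistic learner has to find, with probability $1/L$, the minimal program of each single function in the class having an index at most $N$. For recursive $L=L(N)\le\sqrt N$, we show that the worst-case length of the necessary help-word is

$$\Theta\!\left(\frac{(n-m)\log^2N}{\log(L+1)}\right). \tag{1}$$

Both constants are absolute. The upper bound holds in every numbering (Theorem 1). The lower bound holds for infinitely many $N$, with a Gödel numbering and a class depending on $n-m$ and $L$ (Theorem 3).

Guessing $\log L$ bits of a help-word would subtract $\log L$ from its length. By (1), the same loss in success probability allows one to *divide* the worst-case length by a quantity of order $\log(L+1)$, and no greater saving is possible. Only the number of errors matters. In particular, the threshold $m/n=1/2$ from Trakhtenbrot's [9] theorem on frequency computations of total functions plays no role.

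Results on minimal programs often depend on the numbering. We therefore also show that, for one error and any fixed positive probability, the order $\log^2N$ cannot be improved in any Kolmogorov numbering (Theorem 4).

Replacing partial information about tuples by advice goes back to Ko [10] and Amir, Beigel, and Gasarch [11]. The main difficulty in (1) is the lower bound for $L>1$. It leads to the following problem. Given $N$ pairwise edge-disjoint complete $K$-partite graphs, how many vertex colors are needed so that none of them contains a monochromatic $K$-clique?

For $K=2$ this is the Alon–Saks–Seymour problem. After work of Huang and Sudakov [12], Göös [13], and Balodis *et al.* [14], Pabbaraju [15] recently proved the lower bound $2^{\Omega(\log^2N)}$. This matches the upper bound of Mubayi and Vishwanathan [16]. Alon *et al.* [17] connected the problem with partial concept classes. Hanneke, Moran, and Waknine [18] used products of binary classes to obtain lower bounds for lists of any fixed size. Concepts in such products disagree at many points, so the associated graphs are not edge-disjoint. Hanneke *et al.* [19] proved an upper bound $2^{O_K(\log^2N)}$ under a hypothesis weaker than edge-disjointness.

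We determine the order of the exponent simultaneously in $N$ and $K$, for $N\ge(2K)^{576}$ (Theorem 2 and Corollary 1). The construction borrows the random tie-breaking between blocks from [15]. In place of the spectral lifting theorem used there, we use an entropy argument that works for any number of parts. For $K=2$ this also gives a short new proof of Pabbaraju's bound.

## 2. Notations and Definitions

For recursion theory we refer to Rogers [20]. We write $\mathcal R$ for the class of total recursive functions on $\mathbb N$, $f^r$ for the segment $(f(0),\dots,f(r))$, and $\langle\cdot\rangle$ for an effective injective coding of finite objects. We set $[k]=\{1,\dots,k\}$. Logarithms are real-valued and have base 2.

A *numbering* is a partial recursive function $\psi$ of two variables, and $\min_\psi f$ is the least $i$ with $\psi_i=f$. A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\psi$ there is an $h\in\mathcal R$ with $\varphi_{h(i)}=\psi_i$ for all $i$. It is a *Kolmogorov numbering* if one can always achieve $h(i)\le\gamma(i+1)$ with a constant $\gamma$ depending on $\psi$ (cf. [21]). When $\psi$ is understood, we put $\mathcal U_N=\mathcal U\cap\{\psi_0,\dots,\psi_N\}$.

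### 2.1. *Frequency Learning of Minimal Programs*

A *strategy* is a machine that reads the values of its input functions in their natural order and may halt with an output. This is equivalent to the finite convergence used in [8]. In one direction, one stops at the first repeated hypothesis. In the other, one outputs changing dummy hypotheses until the machine halts.

**Definition 2.1 ([5, 8]).** Let $\mathcal U\subseteq\mathcal R$ and $1\le m\le n$. We write $\mathcal U\in\mathit{MIN\text{-}FIN}^{(m,n)}_\psi$ if some strategy, given any $n$ pairwise different functions $f_1,\dots,f_n\in\mathcal U$, halts with numbers $i_1,\dots,i_n$ such that $i_j=\min_\psi f_j$ for at least $m$ values of $j$.

### 2.2. *Probabilistic Learning with Help-Words*

The next definition combines the models of [6] and [7].

**Definition 2.2.** A class $\mathcal U\subseteq\mathcal R$ is $\mathit{MIN\text{-}FIN}_\psi$-*learnable with probability $p(N)$ and nonconstructivity $d(N)$* if there is a strategy $S$ with a fair coin satisfying the following condition. For every sufficiently large $N$ there is a binary word $z$ with $|z|\le d(N)$ such that, for every $f\in\mathcal U_N$, the strategy $S$ on $f$ and $z$ outputs $\min_\psi f$ with probability at least $p(N)$.

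The help-word does not depend on the coin flips. Given $z$ and a program for $f$, the probability of any particular output can be effectively approximated from below.

### 2.3. *Partial Concepts and Lists*

A *system* $\mathcal S$ consists of a finite set $X$ of *points*, a finite set of *labels*, and a finite nonempty family $(c_w)_{w\in\Omega}$ of partial functions from points to labels, called *concepts*. Two concepts *disagree* at $x$ if both are defined at $x$ and have different values there.

**Definition 2.3.** A system is *thin* if any two of its concepts disagree at no more than one point. An *$L$-list function* $g$ assigns at most $L$ labels to each point. It *covers* $c$ if $c(x)\in g(x)$ for all $x\in\operatorname{dom}(c)$. By $\delta_L(\mathcal S)$ we denote the largest fraction of the $w\in\Omega$ whose concepts are covered by a single $L$-list function.

The *$t$-fold sum* of $\mathcal S$ has $t$ disjoint copies of $X$ as its points. Its concepts are obtained by choosing a concept of $\mathcal S$ on each copy. The choices covered by a list function form a product set. Hence the value of $\delta_L$ for the sum is $\delta_L(\mathcal S)^t$.

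Finally, a *box* is a set of points together with a two-element set of labels for each of them. Following Natarajan [22], a class $\mathcal H$ of partial functions *shatters* the box if every choice of one of the two labels at each of its points is extended by a member of $\mathcal H$.

## 3. Results

We begin with the upper bound. The following lemma adapts to lists the method of Alon *et al.* [17] of counting shattered sets. A related counting rule appears in [19].

**Lemma 1.** Let $|X|,|Y|\le N+1$, and let $\mathcal H$ be a class of partial functions from $X$ to $Y$ that shatters no box with more than $t$ points. Let $L\ge1$. Effectively in $\mathcal H$ and $L$, one can assign an $L$-list function to each finite sequence of pairs from $X\times Y$ so that every $c\in\mathcal H$ is covered by the function assigned to some sequence of length at most $3t\log(N+1)/\log(L+1)$.

**Proof.** For $\mathcal H'\subseteq\mathcal H$, let $\Phi(\mathcal H')$ be the number of boxes it shatters. If $\mathcal H'$ is nonempty, it shatters the empty box, and so $1\le\Phi(\mathcal H')\le(N+1)^{3t}$.

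Put $\mathcal H'_{x,y}=\{h\in\mathcal H'\mid h(x)=y\}$. For every point $x$,

$$\sum_{y\in Y}\Phi(\mathcal H'_{x,y})\le\Phi(\mathcal H'). \tag{2}$$

Indeed, a box shattered by exactly $j\ge1$ of the classes on the left does not contain $x$. The class $\mathcal H'$ shatters this box and $\binom j2$ extensions of it by the point $x$. Since $1+\binom j2\ge j$, inequality (2) follows.

Given a sequence, let $\mathcal H'$ consist of the members of $\mathcal H$ whose graphs contain all its pairs. Define

$$g(x)=\{y\mid\Phi(\mathcal H'_{x,y})>\Phi(\mathcal H')/(L+1)\}.$$

By (2), this is an $L$-list function. To cover $c$, start with the empty sequence. While some $x\in\operatorname{dom}(c)$ has $c(x)\notin g(x)$, append $(x,c(x))$. Each step divides $\Phi$ by at least $L+1$, and $c$ remains in the class. The bound follows. □

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\psi$ be any numbering, let $1\le m<n$, and let $\mathcal U\in\mathit{MIN\text{-}FIN}^{(m,n)}_\psi$. Let $L$ be an integer-valued function with $1\le L(N)\le N$ for $N\ge1$. Then $\mathcal U$ is $\mathit{MIN\text{-}FIN}_\psi$-learnable with probability $1/L(N)$ and nonconstructivity

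$$C\,(n-m)\,\frac{\log^2N}{\log(L(N)+1)}.$$

**Proof.** A finite class is learnable by a table, so assume that $\mathcal U$ is infinite. Put $t=n-m$ and fix a set $\mathcal F$ of $m-1$ functions from $\mathcal U$. Append these functions to the input of the frequency strategy. This gives a strategy $S'$ that halts on any $t+1$ different functions from $\mathcal V=\mathcal U\setminus\mathcal F$ and is correct on at least one.

Let $N$ be so large that $\mathcal F\subseteq\mathcal U_N$ and $|\mathcal V_N|>t$. The help-word begins with $N$ and $L=L(N)$. It continues with the minimal programs of two different functions in $\mathcal U_N$ having the longest common initial segment. Then come the minimal programs of the $(t+1)$-tuple of different functions from $\mathcal V_N$ on which $S'$ runs longest.

From these programs the learner computes an $r$ with two properties. The segments $f^r$, $f\in\mathcal U_N$, are pairwise different. Moreover, $S'$ halts on every such tuple within $r$ steps, reading only these segments.

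Among the minimal programs of the functions in $\mathcal V_N$, the help-word next names one that takes longest to compute its values on $0,\dots,r$. The learner finds the set $X$ of all segments $\psi_j^r$, $j\le N$, computed within this time. Then $|X|\le N+1$, and $X$ contains $f^r$ for every $f\in\mathcal V_N$.

For each $(t+1)$-element set $B\subseteq X$, the learner runs $S'$ for $r$ steps on the members of $B$ in lexicographic order. Let $v_B\colon B\to\mathbb N$ be the output, or the zero function if there is none. Let $\mathcal H$ consist of the partial functions $h$ from $X$ to $\{0,\dots,N\}$ that agree with $v_B$ somewhere on $B$ whenever $B\subseteq\operatorname{dom}(h)$. The learner can compute this finite class.

The partial function given by $c(f^r)=\min_\psi f$ for $f\in\mathcal V_N$ belongs to $\mathcal H$. No box on a set $B$ of $t+1$ points is shattered, since at each of its points one can choose a label different from that of $v_B$. So Lemma 1 applies. The help-word ends with a sequence whose list function $g$ covers $c$.

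On input $f$, the learner reads $f^r$. It recognizes the functions in $\mathcal F$ and handles them by a table. Otherwise it outputs a uniformly chosen element of $g(f^r)$, which is correct with probability at least $1/L$.

The help-word contains at most $t+6+6t\log(N+1)/\log(L+1)$ numbers, each at most $N$. Since $L\le N$, it has the asserted length. □

The next theorem is the main ingredient of the lower bounds.

**Theorem 2.** For every prime $K$ and every $k\ge1$, one can effectively construct a system $\mathcal S$ with $K$ labels such that

(1) $\mathcal S$ has at most $K^{576k}$ points,

(2) $\mathcal S$ is thin,

(3) $\delta_{K-1}(\mathcal S)\le K^{-k^2}$.

**Proof.** The concepts will be indexed by matrices. A point inspects most entries of one row and requires all of them to carry the same label. It also prescribes a few entries in one half of every other row. Parts I–III supply the tools, Part IV defines the system, and Part V bounds $\delta_{K-1}$.

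Let $\mathbb F$ be the field with $Q=K^{32}$ elements. We identify the labels with its prime field $\mathbb F_K$ and write $\operatorname{Tr}\colon\mathbb F\to\mathbb F_K$ for the trace. The elements of $\Gamma=\mathbb F^2$ are called *symbols*. Put

$$G=|\Gamma|=K^{64},\qquad\theta=G^{3/4}=K^{48}.$$

*Part I.* A *line* is a set $\ell_{a,b}=\{(u,au+b)\mid u\in\mathbb F\}$ with $a\ne0$. The symbol $(u,au+b)$ has the *label* $\operatorname{Tr}(a^2u)$ on this line. Two different symbols lie on at most one common line. Distribute the $Q(Q-1)$ lines as evenly as possible among 16 *types*.

**Claim 1.** Let $A_\lambda\subseteq\Gamma$, $\lambda\in\mathbb F_K$, be sets of size at least $\theta$. Every type contains a line on which, for each $\lambda$, some symbol of $A_\lambda$ has label $\lambda$.

Let $|A|\ge\theta$, and let $(u,v)$ be uniformly distributed on $A$. For a primitive complex $K$th root of unity $\omega$, put

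$$\mu(\alpha,\beta)=\mathbb E\,\omega^{\operatorname{Tr}(\alpha u+\beta v)}.$$

Parseval's identity gives $\sum_{\alpha,\beta}|\mu(\alpha,\beta)|^2=Q^2/|A|$.

For $a\ne0$, the random variable $(v-au,\operatorname{Tr}(a^2u))$ takes values in $\mathbb F\times\mathbb F_K$. Its Fourier coefficient at $(\beta,\gamma)$ is $\mu(\gamma a^2-\beta a,\beta)$. Suppose that it misses $e_a$ of the $QK$ possible values. Each missed value contributes $(QK)^{-2}$ to its squared Euclidean distance from the uniform distribution. By Parseval's identity again,

$$e_a\le QK\sum_{(\beta,\gamma)\ne(0,0)}|\mu(\gamma a^2-\beta a,\beta)|^2.$$

For fixed $\alpha$ and $(\beta,\gamma)\ne(0,0)$, the equation $\gamma a^2-\beta a=\alpha$ has at most two solutions $a$. Therefore

$$\sum_{a\ne0}e_a\le QK\cdot2K\cdot Q^2/|A|\le2K^{50}.$$

If $\ell_{a,b}$ has no symbol of $A$ with label $\lambda$, then the value $(b,\lambda)$ is missed. Thus at most $2K^{51}$ lines fail for some $A_\lambda$. Every type contains at least $Q^2/64>2K^{51}$ lines. This proves Claim 1.

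*Part II.* Let $J\subseteq[r]$. A nonempty set of words in $\Gamma^r$ *branches on $J$* if, for each $s\in J$, every prefix of length $s-1$ of one of its words can be continued by at least $\theta$ different symbols to a prefix of one of its words. This is a version of the order shattering of Anstee, Rónyai, and Sali [23]. We call $J\subseteq[2k]$ *large* if $|J|\ge7k/4$.

**Claim 2.** Every $M\subseteq\Gamma^{2k}$ with $|M|\ge G^{2k-k/32}$ has a subset that branches on a large set.

For $M\subseteq\Gamma^r$, let $\mathcal T(M)$ be the family of sets on which some subset of $M$ branches. We show by induction on $r$ that

$$|M|\le\sum_{J\in\mathcal T(M)}G^{|J|}\theta^{r-|J|}. \tag{3}$$

The case $r=0$ is clear. For $r>0$, let $M_a$ be the set of continuations in $M$ of the first symbol $a$, with positions numbered $2,\dots,r$. For $J\subseteq\{2,\dots,r\}$ put $A(J)=\{a\mid J\in\mathcal T(M_a)\}$. By induction,

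$$|M|\le\sum_J|A(J)|\,G^{|J|}\theta^{r-1-|J|}.$$

If $|A(J)|\ge\theta$, then $J\cup\{1\}\in\mathcal T(M)$, and we bound $|A(J)|$ by $G$. If $0<|A(J)|<\theta$, then $J\in\mathcal T(M)$, and we bound $|A(J)|$ by $\theta$. Different sets $J$ yield different members of $\mathcal T(M)$, so (3) follows.

For $r=2k$, the sum in (3) has at most $2^{2k}\le G^{k/32}$ terms. Under the hypothesis of the claim, one term is therefore at least $G^{2k-k/16}$. The term of $J$ equals $G^{2k-(2k-|J|)/4}$. Hence $2k-|J|\le k/4$ for some $J\in\mathcal T(M)$, which proves Claim 2.

*Part III.* First we fix a code. To each pair $(J,\sigma)$ with $J\subseteq[2k]$ and $\sigma\in\{0,1\}^k$ we assign a word $E(J,\sigma)\in[16]^{2k}$, so that words of different pairs agree in fewer than $3k/2$ positions. A greedy choice works. There are $2^{3k}$ pairs, and each chosen word excludes at most $2^{2k}16^{k/2}=2^{4k}$ of the $2^{8k}$ words.

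Next we fix tie-breaking sequences, following the idea of Pabbaraju [15]. For sequences $\pi_1,\dots,\pi_k$ of elements of $[k]$ and a set $T\subseteq[k]$, let $d_j(T)$ be the least $d\ge1$ with $\pi_j(d)\in T$. We require

$$\sum_{j=1}^kd_j(T)\le3k\qquad\text{whenever }|T|\ge3k/4. \tag{4}$$

Choose all terms independently and uniformly. If $q=|T|/k\ge3/4$, then $\mathbb E\,2^{d_j(T)}=2q/(2q-1)\le3$. By Markov's inequality, (4) fails for $T$ with probability at most $(3/8)^k$. There are at most $2^k$ sets $T$, so suitable sequences exist. Only their first $3k$ terms matter, and these can be found by exhaustive search.

*Part IV.* Let $\Omega$ be the set of $k\times2k$ matrices over $\Gamma$. Half 0 of a row consists of its first $k$ cells, and half 1 of the others. For a large set $J$ and $e\in\{0,1\}$, the set $J^e=\{s\in[k]\mid ek+s\in J\}$ has at least $3k/4$ elements. Put $D_j(J)=\max\{d_j(J^0),d_j(J^1)\}$. For $i\in[k]$ and $\sigma\in\{0,1\}^k$, define the set of cells

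$$Z(i,J,\sigma)=\{(j,\ \sigma_jk+\pi_i(d))\mid j\in[k]\setminus\{i\},\ 1\le d\le D_j(J)\}.$$

This set meets row $j$ only in half $\sigma_j$. By (4), it has at most $6k$ cells.

A *point* is a tuple $x=(i,J,\sigma,(\ell_s)_{s\in J},\tau)$, where $i,J,\sigma$ are as above, $\ell_s$ is a line of type $E(J,\sigma)_s$, and $\tau\colon Z(i,J,\sigma)\to\Gamma$. The number of points is at most

$$k\,2^{3k}G^{2k}G^{6k}\le G^{9k}=K^{576k}.$$

This is Assertion (1).

For $w\in\Omega$, put $c_w(x)=\lambda$ if $w$ extends $\tau$ and, for every $s\in J$, the symbol $w_{i,s}$ lies on $\ell_s$ and has label $\lambda$ there. If there is no such $\lambda$, then $c_w(x)$ is undefined. Consequently, if $c_w$ and $c_{w'}$ disagree at $x$, then

$$w\text{ and }w'\text{ differ on every cell of }\{i\}\times J\text{ and coincide on }Z(i,J,\sigma). \tag{5}$$

Suppose that they also disagree at $x'=(j,J',\sigma',(\ell'_s)_{s\in J'},\tau')$.

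Assume first that $i\ne j$. By symmetry, let $D_j(J)\le D_i(J')$. Put $e=\sigma'_i$ and $d=d_j(J^e)$. The cell $(i,ek+\pi_j(d))$ lies in $\{i\}\times J$. Since $d\le D_i(J')$, it also lies in $Z(j,J',\sigma')$. This contradicts (5), applied to $x$ and $x'$.

So $i=j$. For $s\in J\cap J'$, both $\ell_s$ and $\ell'_s$ contain the two different symbols $w_{i,s}$ and $w'_{i,s}$. Hence $\ell_s=\ell'_s$. The words $E(J,\sigma)$ and $E(J',\sigma')$ thus agree in at least $|J\cap J'|\ge3k/2$ positions, and so $(J,\sigma)=(J',\sigma')$. Now all the lines coincide, and $\tau,\tau'$ are restrictions of $w$ to the same set. Therefore $x=x'$, which proves Assertion (2).

*Part V.* Let $g$ be a $(K-1)$-list function, and let $W$ be the set of matrices whose concepts it covers. We may assume $W\ne\emptyset$.

**Claim 3.** Fix $i$ and $\sigma$, and prescribe the contents of half $\sigma_j$ of each row $j\ne i$. The matrices in $W$ obeying this prescription have fewer than $G^{2k-k/32}$ different $i$th rows.

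Otherwise, by Claim 2, some set $M$ of these rows branches on a large set $J$. We construct words $u^\lambda\in M$, one for each label $\lambda$, simultaneously from left to right.

At a position $s\notin J$, continue each prefix in any way that is possible in $M$. At a position $s\in J$, let $A_\lambda$ be the set of possible next symbols for the prefix of $u^\lambda$. Each $A_\lambda$ has at least $\theta$ elements. Claim 1 gives a line $\ell_s$ of type $E(J,\sigma)_s$ and, for every $\lambda$, a next symbol of $u^\lambda$ having label $\lambda$ on $\ell_s$.

Choose $w^\lambda\in W$ that obeys the prescription and has $i$th row $u^\lambda$. All these matrices have the same restriction $\tau$ to $Z(i,J,\sigma)$. At the point $x=(i,J,\sigma,(\ell_s)_{s\in J},\tau)$ we have $c_{w^\lambda}(x)=\lambda$ for every $\lambda$. So $g(x)$ contains all $K$ labels, a contradiction. Claim 3 is proved.

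We now discard one half of each row, choosing a half of small conditional entropy. The procedure resembles the projection steps of Raz and McKenzie [24]. Let $w$ be uniformly distributed on $W$. Write $w_i$ for its $i$th row and $P_i^0,P_i^1$ for the halves of this row. Let $H$ denote entropy to the base $G$.

Suppose that $\sigma_1,\dots,\sigma_{i-1}$ have been chosen, and put

$$V_i=(P_1^{\sigma_1},\dots,P_{i-1}^{\sigma_{i-1}},w_{i+1},\dots,w_k).$$

A value of $V_i$ prescribes at least one half of every row other than $i$. By Claim 3,

$$H(P_i^0\mid V_i,P_i^1)+H(P_i^1\mid V_i,P_i^0)\le H(w_i\mid V_i)\le2k-k/32.$$

So we can choose $\sigma_i$ with $H(P_i^{1-\sigma_i}\mid V_i,P_i^{\sigma_i})\le k-k/64$. Equivalently,

$$H(V_i,w_i)\le H(V_i,P_i^{\sigma_i})+k-k/64.$$

For $i<k$, the variables $(V_i,P_i^{\sigma_i})$ and $(V_{i+1},w_{i+1})$ consist of the same entries. Adding the $k$ inequalities gives

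$$\log_G|W|=H(w)\le H(P_1^{\sigma_1},\dots,P_k^{\sigma_k})+k^2-k^2/64\le2k^2-k^2/64.$$

Thus $|W|/|\Omega|\le G^{-k^2/64}=K^{-k^2}$, and Assertion (3) follows. □

Consider at most $N$ pairwise edge-disjoint complete $K$-partite graphs on subsets of a finite vertex set. Let $\chi_K(N)$ be the least number of vertex colors that always suffices to avoid a monochromatic $K$-clique in each of these graphs.

**Corollary 1.** For all integers $K\ge2$ and $N\ge(2K)^{576}$, we have $\log\chi_K(N)=\Theta(\log^2N/\log K)$, with absolute constants.

**Proof.** Regard the graphs as points and the vertices as concepts, where $c_v(x)$ is the part of the graph $x$ containing $v$. Edge-disjointness says that this system is thin. A set of vertices is an admissible color class exactly if one $(K-1)$-list function covers it. A thin system shatters no box with two points. Counting the sequences in Lemma 1, with $t=1$ and $L=K-1$, gives the upper bound.

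For the lower bound, take a prime $K'$ with $K\le K'\le2K$. Apply Theorem 2 to $K'$ and $k=\lfloor\log N/(576\log K')\rfloor\ge1$. At each point keep $K$ of the $K'$ parts, and drop the graphs having an empty part. An admissible color class misses a label at every point of the original system. Hence at least $(K')^{k^2}$ colors are needed. □

To return to learning, we need concepts that are hard to cover but computable in the limit. Errors must also be prevented from accumulating over infinitely many systems. As in the proof of Theorem 6 in [8], later functions will therefore carry the answers for earlier ones.

Given systems $\mathcal S_0,\mathcal S_1,\dots$, a *history* for $b$ is a tuple consisting of one concept from each $\mathcal S_{b'}$ with $b'<b$. Let $h_b$ be the number of histories for $b$.

**Lemma 2.** Let $(\mathcal S_b)$ be a computable sequence of $t$-fold sums of thin systems, and let $(L_b)$ be a computable sequence of positive integers. There are concepts $c_{b,s}$ of $\mathcal S_b$, computable from $b$ and $s$, that converge for each $b$ to a concept $c_b$. With $\eta_b=(c_0,\dots,c_{b-1})$, they satisfy the following assertions.

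(1) There is an algorithm that, given finitely many different triples $(b,\eta_b,x)$ with $x\in\operatorname{dom}(c_b)$, marks at most $t$ of them and returns $c_b(x)$ for all the others.

(2) For every algorithm $A$ there is a constant $\kappa$ such that, if $A$ on input $(b,z)$ enumerates the lists of an $L_b$-list function covering $c_b$, then $|z|\ge-\log\delta_{L_b}(\mathcal S_b)-\kappa$.

**Proof.** The number $a_b=\lfloor-\log\delta_{L_b}(\mathcal S_b)\rfloor$ is computable. For each binary word $z'$ shorter than $a_b$, run a universal algorithm on $(b,z')$ to enumerate pairs of a point and a label. Ignore any pair that would make a list longer than $L_b$.

This yields fewer than $2^{a_b}$ list functions, so some concept is covered by none of them. Let $c_{b,s}$ be the first concept covered by none of the list functions obtained after $s$ steps. The enumerations are finite, so $c_{b,s}$ converges. The universal algorithm simulates $A$ when a fixed prefix is added to $z$. This gives Assertion (2).

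For Assertion (1), let $b$ be the largest first component among the triples. The history $\eta_b$ supplies the answers for all smaller first components. Let $Y$ be the set of points in the remaining triples. Examine all concepts of $\mathcal S_b$ defined on the whole of $Y$, among which is $c_b$. Mark the points at which they are not unanimous, and return their common value elsewhere.

Each of the $t$ copies contains at most one marked point. Otherwise there would be concepts $c',c''$, defined on $Y$, that differ from $c_b$ at two different points $x',x''$ of one copy, respectively. Thinness gives $c'(x'')=c_b(x'')$ and $c''(x')=c_b(x')$. Then $c'$ and $c''$ disagree at both points, a contradiction. □

We can now show that Theorem 1 is optimal in all three parameters.

**Theorem 3.** There is an absolute constant $\varepsilon>0$ with the following property. Let $t\ge1$, and let $L\in\mathcal R$ satisfy $1\le L(N)\le\sqrt N$ for $N\ge1$. There are a Gödel numbering $\varphi$ and a class $\mathcal U$ of constant functions such that

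(1) $\mathcal U\in\mathit{MIN\text{-}FIN}_\varphi^{(n-t,n)}$ for every $n>t$,

(2) $\mathcal U$ is not $\mathit{MIN\text{-}FIN}_\varphi$-learnable with any probability $p(N)>1/(L(N)+1)$ and nonconstructivity $\varepsilon t\log^2N/\log(L(N)+1)$.

**Proof.** We choose the systems, construct the numbering, and then verify the assertions.

*Part I.* Put $\varepsilon_0=10^{-7}$. Let $N$ be large and write $L=L(N)$. We construct a thin system in which the number of points times the number of labels is at most $N^{3/4}$, and for which

$$-\log\delta_L\ge\varepsilon_0\log^2N/\log(L+1). \tag{6}$$

Choose a prime $K$ with $L<K\le2L$. Then $\log K\le2\log(L+1)$. Put $k=\lfloor\log N/(800\log K)\rfloor$.

If $k\ge1$, use Theorem 2. We have $K^{576k+1}\le N^{3/4}$ and $k^2\log K\ge\log^2N/(1600^2\log K)$. This implies (6).

If $k=0$, then $\log N<1600\log(L+1)$. Use one point, $\lfloor N^{3/4}\rfloor$ labels, and one concept per label. For large $N$ we have $\delta_L\le N^{-1/5}$, which again implies (6).

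Now choose, effectively and successively, powers of two $N_0<N_1<\cdots$. Let $L_b=L(N_b)$, and let $\mathcal S_b$ be the $t$-fold sum of the system constructed for $N_b$. We take $N_b$ so large that (6) holds, $h_b\le\log N_b$, and

$$tN_b^{3/4}(\log N_b)(\log N_b+2)<N_b/2-1. \tag{7}$$

Apply Lemma 2 to these systems.

*Part II.* Fix a Gödel numbering $\varphi'$ and put $\varphi_{2^v}=\varphi'_v$ for all $v\in\mathbb N$.

A *slot* is a tuple $y=(b,\eta,q,x)$, where $\eta$ is a history for $b$, $q\in\{0,\dots,\log N_b+1\}$, and $x$ is a point of $\mathcal S_b$. By (7), we can effectively assign pairwise different indices $i(y,\lambda)$, strictly between $N_b/2$ and $N_b$, to these slots and the labels $\lambda$. Define

$$\varphi_{i(y,\lambda)}(u)=\begin{cases}\langle y\rangle,&\text{if }c_{b,s}(x)=\lambda\text{ for some }s\ge u;\\ \text{undefined},&\text{otherwise.}\end{cases}$$

All remaining programs are nowhere defined. Then $\varphi$ is a Gödel numbering, and $\varphi_{i(y,\lambda)}$ is total exactly if $c_b(x)=\lambda$.

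There are only $\log N_b+1$ programs $2^v\le N_b$. Hence there is a $q_b$ such that none of them, on argument 0, outputs the code of a slot $(b,\eta,q_b,x)$. Let $\mathcal U$ consist of the constant functions with values $\langle y\rangle$, where

$$y=(b,\eta_b,q_b,x),\qquad b\in\mathbb N,\quad x\in\operatorname{dom}(c_b).$$

The minimal program of such a function is $i(y,c_b(x))<N_b$.

*Part III.* Different functions in $\mathcal U$ yield different triples $(b,\eta_b,x)$. By Lemma 2(1), a strategy can compute all but at most $t$ of their minimal programs. It outputs 0 for the others. This proves Assertion (1).

Suppose that a strategy $S$ succeeds on $\mathcal U_{N_b}$, using a help-word $z$, with probability greater than $1/(L_b+1)$. Given $b,\eta_b,q_b$, and $z$, consider the slot $y=(b,\eta_b,q_b,x)$ for each point $x$. Enumerate the labels $\lambda$ for which $S$ outputs $i(y,\lambda)$ on the constant $\langle y\rangle$ with probability greater than $1/(L_b+1)$.

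There are at most $L_b$ such labels, and the resulting list function covers $c_b$. Given $b$, the pair $(\eta_b,q_b)$ takes $O(\log\log N_b)$ bits. Lemma 2(2) and (6) give

$$|z|\ge\varepsilon_0t\log^2N_b/\log(L_b+1)-O(\log\log N_b),$$

where the implied constant may depend on $S$. The first term is at least $\varepsilon_0\log N_b$. Taking $b$ large proves Assertion (2) with $\varepsilon=\varepsilon_0/2$. □

The numbering in Theorem 3 was built for the purpose. In a given Kolmogorov numbering we cannot prescribe the minimal programs. We can, however, prescribe their order of magnitude, and this suffices for constant probabilities.

**Theorem 4.** Let $\varphi$ be any Kolmogorov numbering, and let $p\in(0,1]$ be a constant. There is a class $\mathcal U\subseteq\mathcal R$ such that

(1) $\mathcal U\in\mathit{MIN\text{-}FIN}_\varphi^{(n-1,n)}$ for every $n\ge2$,

(2) $\mathcal U$ is not $\mathit{MIN\text{-}FIN}_\varphi$-learnable with probability $p$ and nonconstructivity $o(\log^2N)$.

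**Proof.** We construct an auxiliary numbering $\psi$, obtain finitely many frequency learnable classes from it, and show that one of them satisfies Assertion (2).

*Part I.* Fix a prime $K>1/p$, and rename the labels as $1,\dots,K$. Let $(\gamma_b)$ be a computable sequence of positive integers in which each occurs infinitely often. These numbers are guesses for the constant of a translation from $\psi$ to $\varphi$.

For each *block* $b$, effectively choose $M=M_b\ge K^{1152}$ larger than all indices reserved so far and satisfying $h_b\le\log M$. Let $\mathcal S_b$ be the system of Theorem 2 for $k=\lfloor\log M/(1152\log K)\rfloor$. It has at most $\sqrt M$ points, and

$$-\log\delta_{K-1}(\mathcal S_b)\ge\frac{\log^2M_b}{2304^2\log K}. \tag{8}$$

Suppressing the dependence on $b$ where convenient, put

$$D=4\gamma_b,\qquad B_\lambda=2\gamma_bD^\lambda M\quad(0\le\lambda\le K),\qquad N_b=B_K,\qquad R=N_b/M.$$

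For $\lambda\in[K]$, reserve the *pool* $I_\lambda=[D^\lambda M,2D^\lambda M)$ of $\psi$-indices. Apply Lemma 2 with $t=1$ and $L_b=K-1$.

The slots of block $b$ are the triples $y=(b,\eta,x)$ with a history $\eta$ and a point $x$. There are fewer than $M$ of them. For each slot we maintain a counter $u$, a marker $r\ge1$, an eventually constant function $F$, and one current program from each pool. The value $F(0)=\langle y,u\rangle$ is called the *tag*. Initially $u=0$, $r=1$, the function $F$ is constant, and the programs are unused.

At stage $s=1,2,\dots$, let $\lambda=c_{b,s}(x)$, or $\lambda=1$ if this is undefined. Perform the following steps for each slot, observing $s$ steps of the relevant $\varphi$-computations.

(A) If $\lambda$ has changed since the preceding stage, set $r=s$.

(B) If more than $R$ programs $j\le N_b$ are seen to satisfy $\varphi_j(0)=F(0)$, increase $u$ by one. In this case let $F$ be constant with the new tag, and take unused current programs from all pools.

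(C) If a program $j\le B_{\lambda-1}$ is seen to agree with $F$ on $0,\dots,r$, change $F$ on all arguments $\ge r$ to a number it has never taken. In this case take an unused current program from $I_\lambda$.

(D) Define the current program from $I_\lambda$ to agree with $F$ on $0,\dots,s$.

No other values of $\psi$ are defined. After Step (A), the current programs from the pools other than $I_\lambda$ are defined only below $r$. So all current programs remain consistent with $F$.

We check that the pools are large enough. Different executions of (B) concern different tags. Hence there are at most $(N_b+1)/(R+1)\le M$ of them in the block.

A program $j$ causing (C) differs from $F$ at the current marker for as long as the tag is kept. The marker never decreases, and tags are never reused. So $j$ causes (C) at most once. The number of programs taken from $I_\lambda$ is therefore at most

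$$(M-1)+M+(B_{\lambda-1}+1)\le2B_{\lambda-1}=|I_\lambda|.$$

Thus $\psi$ is a well-defined numbering. Steps (B) and (C) are executed at most $3N_b$ times in block $b$, so every slot $y$ has a final function $F_y\in\mathcal R$. Given $b$ and the total number of these executions, all the $F_y$ of the block can be computed.

*Part II.* Let $\gamma$ be a positive integer such that each $\psi_i$ has a $\varphi$-program at most $\gamma(i+1)$. From now on we consider only blocks with $\gamma_b=\gamma$. They all have the same value of $R$.

Write $F_{b,x}$ for the final function of the slot $(b,\eta_b,x)$. Suppose that $c_b(x)=\lambda$. The marker of this slot eventually stops moving, and the final program from $I_\lambda$ computes $F_{b,x}$. No $\varphi$-program $j\le B_{\lambda-1}$ computes this function, since it would cause another execution of (C). Consequently,

$$B_{\lambda-1}<\min\nolimits_\varphi F_{b,x}\le B_\lambda. \tag{9}$$

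Because of (B), at most $R$ programs $j\le N_b$ satisfy $\varphi_j(0)=F_{b,x}(0)$. Enumerate them by a fixed dovetailing. Let $\operatorname{rk}(b,x)\in[R]$ be the position of the minimal program in this enumeration. For $\rho\in[R]^K$, put

$$\mathcal U^\rho=\{F_{b,x}\mid\gamma_b=\gamma,\ x\in\operatorname{dom}(c_b),\ \operatorname{rk}(b,x)=\rho_{c_b(x)}\}.$$

Every $\mathcal U^\rho$ satisfies Assertion (1). The strategy reads the tags and applies Lemma 2(1). It outputs 0 for the marked function, if there is one. For any other function it knows $\lambda=c_b(x)$, and it outputs the program in position $\rho_\lambda$ of the corresponding enumeration.

*Part III.* Suppose that each $\mathcal U^\rho$ is learned by a strategy $S_\rho$ with probability $p$ and nonconstructivity $o(\log^2N)$. For large $b$, form a word encoding $\eta_b$, the number of executions of (B) and (C) in block $b$, and the $R^K$ help-words for $N_b$. Since $N_b=RM_b$ and $R,K$ are constants, its length is $o(\log^2M_b)$.

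From $b$ and this word we can compute all the functions $F_{b,x}$. Let $g_\rho(x)$ be the set of labels $\lambda$ for which $S_\rho$, on $F_{b,x}$ and its help-word, outputs a number in $(B_{\lambda-1},B_\lambda]$ with probability greater than $1/K$. This set can be enumerated. It has at most $K-1$ elements, because the intervals are disjoint. We can therefore also enumerate

$$g(x)=\{\lambda\mid\text{there is a }q\in[R]\text{ such that }\lambda\in g_\rho(x)\text{ for all }\rho\text{ with }\rho_\lambda=q\}.$$

If $c_b(x)=\lambda$, then (9) and $p>1/K$ show that $q=\operatorname{rk}(b,x)$ witnesses $\lambda\in g(x)$. Moreover, $g(x)\ne[K]$ for every $x$. Otherwise, choosing a witness $q_\lambda$ for each $\lambda$ and setting $\rho=(q_1,\dots,q_K)$ would give $g_\rho(x)=[K]$.

Thus a $(K-1)$-list function covering $c_b$ can be enumerated from $b$ and $o(\log^2M_b)$ further bits. This contradicts Lemma 2(2) and (8). Hence some $\mathcal U^\rho$ satisfies Assertion (2). □

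## 4. Conclusions and Open Problems

For finite learning of minimal programs, frequency can always be exchanged for a polylogarithmic amount of nonconstructivity. For success probability $1/L$, with recursive $L\le\sqrt N$, we determined the worst-case amount over all Gödel numberings up to an absolute constant factor. It is proportional to the number of errors of the frequency learner and inversely proportional to $\log(L+1)$. For one error and fixed positive probability, its order in $N$ is the same in all Kolmogorov numberings.

The proof of Theorem 4 loses a factor that grows quickly with $1/p$. It remains open for which probabilities the full formula (1) holds in every Kolmogorov numbering. Our lower bounds are obtained for infinitely many $N$, and we have not shown that a single class attains them for all large $N$. Finally, we did not try to optimize the constants. It would be interesting to know how the best constants in Corollary 1 behave as $K$ grows.
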